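# Sharp Thresholds for the Cutting Spheres Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting spheres algorithm of Bednarczuk, Bruccola, Pesquet and Rutkowski solves weakly convex constrained problems globally in $\mathbb R^n$. Its authors ask whether the convergence extends to more general spaces. We study how far it extends to Hilbert spaces.

The answer depends on the exact penalty parameter $\theta$ of the problem, with the constraints scaled so that the cuts have unit curvature. For finitely many differentiable constraints with upper curvature $\kappa\ge0$, the algorithm converges strongly, with a dimension-free rate for the values, whenever $\theta\le 1/(2+\kappa)$. Problems with two constraints show that this threshold is exact, and that the rate is optimal up to a constant factor at and just below it. Above the threshold, the algorithm can stall forever in infinite dimension, and for exponentially many iterations in $\mathbb R^n$, while its subproblems have unique solutions.

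Cutting at other points raises the threshold to $\theta=1$, and no further. On every problem with $\theta>1$, smooth or not, passing the bound of the convex relaxation by a fixed margin requires exponentially many cuts in $\mathbb R^n$ and is impossible in infinite dimension.

**Key words:** Weak convexity, Outer approximation, Quadratic cuts, Exact penalty, Lower bounds

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space of dimension $n$, with $2\le n\le\infty$. This paper concerns the problem
$$
\underset{x\in\mathcal A}{\text{minimize}}\ \ J(x)=\|x\|^2,\qquad \mathcal A=\{x\in\mathcal H\mid f_i(x)\le0,\ i=1,\dots,m\},\tag{P}
$$
where $f_i+a_i\|\cdot\|^2$ is convex for a given $a_i>0$. We write $J^*$ for its optimal value.

The *cutting spheres algorithm* [6, Algorithm 1] replaces each violated constraint by a tangent quadratic minorant of curvature $a_i$, and minimizes $J$ subject to all the cuts collected so far. For $n<\infty$, its values converge to $J^*$ and its cluster points solve (P) [6, Theorem 5.3]. The proof uses compactness and gives no rate. The extension to more general spaces is left open in [6, Section 11].

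Dividing $f_i$ by $a_i$ changes neither the problem nor the algorithm, so we take $a_i=1$ throughout. Put $f_+=\max\{0,f_1,\dots,f_m\}$ and
$$
v(\lambda)=\inf_{x\in\mathcal H}\big(\|x\|^2+\lambda f_+(x)\big),\qquad \theta=\inf\{\lambda\ge0\mid v(\lambda)=J^*\}.\tag{1.1}
$$
Thus $\theta\in[0,\infty]$ is the exact penalty parameter of (P). We show that it governs the algorithm when compactness is not available.

### 1.1. Related works

For convex problems, outer approximation converges strongly in infinite dimension under general conditions [9]. Dimension-free rates are known for level methods [13] and for cutting planes with a strongly convex term [17]. Without stabilization, Kelley's method can take exponentially many steps, by an example of Nemirovski in which ties are broken unfavourably [15, Section 3.3.2]. These results do not cover spherical cuts, whose curvature can cancel the strong convexity of $J$.

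The dimension-free bounds for weakly convex optimization in [10, 14] concern approximate stationarity rather than global optimality. Lower bounds for certified global optimization that hold on each instance are proved in [2] for Lipschitz functions, with constants that decay exponentially in the dimension. An inexact cutting spheres algorithm has recently been applied to sensor placement [8]. We know of no earlier dimension-free rate or infinite-dimensional convergence theorem for cutting spheres.

Several of our tools have precedents. The variance argument in Theorem 3.2 adapts the core-set argument for smallest enclosing balls [1]. Lemma 4.2 smooths a maximum of affine functions as in [11], and (4.4) is the interpolation inequality of [16]. The use of random points on a sphere in Theorem 6.1 follows [7, 12]. The infinite-dimensional part of that theorem is close to the hidden convexity results of [5] and [6, Section 7].

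### 1.2. Cutting spheres in high dimension and contribution

Suppose that the constraints have upper curvature $\kappa\ge0$, in the sense of (2.1) below. Set
$$
\theta_c=\frac1{2+\kappa},\qquad T(\eta,\varepsilon)=\frac{\ln(1+\eta^2/\varepsilon)}{\eta^2},\qquad T(0,\varepsilon)=\frac1\varepsilon .
$$
For example, if the original constraints have $\rho_i$-Lipschitz gradients and $a_i=\rho_i/2$, then $\kappa=1$ and $\theta_c=1/3$. There are three regimes.

- **$\theta\le\theta_c$.** The iterates converge strongly. Relative accuracy $\varepsilon$ in value takes $O(m\,T(\eta,\varepsilon))$ iterations, where $\eta=1-\theta/\theta_c$ (Theorems 3.1 and 3.2). The rate is therefore linear below the threshold and $O(1/k)$ at it. With two constraints, small $\eta$ and $\varepsilon$, and large dimension, $\Omega(T(\eta,\varepsilon))$ iterations can be necessary (Theorem 5.2).
- **$\theta_c<\theta\le1$.** There are problems with two constraints on which the algorithm fails if $n=\infty$ and needs exponentially many iterations if $n<\infty$ (Theorem 5.1). For $\theta\le4/(7+3\kappa)$ and $n=\infty$, the supremum of the limiting relative error is exactly $(1-\theta_c/\theta)^2/(1-\theta_c)$. A different choice of cut points removes the failure (Theorem 6.1(ii)).
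- **$\theta>1$.** On every problem, and for every choice of cuts, certifying a value between $v(1)$ and $J^*$ takes exponentially many cuts if $n<\infty$ and is impossible if $n=\infty$ (Theorem 6.1(i)). This part needs no smoothness.

The examples for the first two regimes do not rely on how ties are broken.

### 1.3. Motivation

Convergence in infinite dimension is tied to the cost of the method in $\mathbb R^n$ for large $n$. In [6], a packing problem with four circles already takes over four hours. Our results separate the cost that better cut points could remove from the cost that is inherent in spherical cuts.

### 1.4. Organization of the paper

- Section 2: assumptions, the algorithm and the penalty parameter.
- Section 3: convergence and rates up to the threshold $\theta_c$.
- Section 4: an auxiliary constraint that prescribes the iterates.
- Section 5: sharpness of the threshold and of the rate.
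- Section 6: the threshold $\theta=1$ for arbitrary cuts.
- Section 7: a lower bound for circle packing.

## 2. About the constraints and the penalty parameter

### 2.1. Quadratic cuts and the algorithm

**Assumption 2.1.**

(i) Each $h_i=f_i+\|\cdot\|^2$ is real-valued, convex and bounded on bounded sets, and $0<J^*<\infty$.

(ii) Each $f_i$ is differentiable and, for some $\kappa\ge0$,
$$
(\forall x,y\in\mathcal H)\quad f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\kappa\|y-x\|^2 .\tag{2.1}
$$

Put $K=1+\kappa$, so that $\theta_c=1/(1+K)$. Let $\ell_{i,x}$ be the affine function tangent to $h_i$ at $x$. Then
$$
\ell_{i,x}(y)\le h_i(y)\le \ell_{i,x}(y)+K\|y-x\|^2 .\tag{2.2}
$$
The *cut* of $f_i$ at $x$ is the inequality $\ell_{i,x}(y)\le\|y\|^2$. Every $y\in\mathcal A$ satisfies it.

**Algorithm 1** (cutting spheres [6]). Start from $x_0=0$. If $x_k\in\mathcal A$, set $x_{k+1}=x_k$. Otherwise, add the cut of $f_i$ at $x_k$ for every $i$ with $f_i(x_k)>0$, and let $x_{k+1}$ be any minimizer of $J$ subject to all the cuts added so far.

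The minimum is attained even if $n=\infty$. Indeed, finitely many cuts involve only $\|y\|$ and the projection of $y$ onto a finite-dimensional subspace, so the search can be restricted to that subspace plus one orthogonal line. The values $J(x_k)$ are nondecreasing and at most $J^*$. We call their limit $J_\infty$.

Replacing $f_i$ by $f_i(\sqrt{J^*}\,\cdot)/J^*$ rescales the iterates and preserves $\kappa$ and $\theta$. We may therefore assume $J^*=1$ in proofs.

### 2.2. The exact penalty parameter

The function $v$ is nondecreasing and upper semicontinuous, with $v(0)=0$ and $v\le J^*$. Hence $\theta>0$, and $v(\theta)=J^*$ if $\theta$ is finite. Moreover,
$$
v(1)=\inf_{y\in\mathcal H}\max\{\|y\|^2,h_1(y),\dots,h_m(y)\}\tag{2.3}
$$
is the value of the natural convex relaxation of (P); compare [6, (2.9)].

**Lemma 2.2.** *Suppose that Assumption 2.1 holds and $\theta<1$. Then (P) has a unique solution $p$ and, for every $x\in\mathcal H$,*
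$$
\|x\|^2+\theta f_+(x)\ \ge\ \|x\|^2+\theta\max\Big\{0,\max_i\big(\ell_{i,p}(x)-\|x\|^2\big)\Big\}\ \ge\ J^*+(1-\theta)\|x-p\|^2 .\tag{2.4}
$$

*Proof.* The left-hand side equals
$$
\Phi(x)=(1-\theta)\|x\|^2+\theta\max\{\|x\|^2,h_1(x),\dots,h_m(x)\}.
$$
This continuous strongly convex function has a minimizer $p$, and $\Phi\ge J^*+(1-\theta)\|\cdot-p\|^2$. Since $\Phi=J$ on the closed set $\mathcal A$, every minimizing sequence of (P) converges to $p$. So $p$ is the unique solution.

Replacing each $h_i$ by $\ell_{i,p}$ gives the middle term of (2.4). This function lies below $\Phi$ and has the same value and directional derivatives at $p$. It is again $(1-\theta)\|\cdot\|^2$ plus a convex function. It is therefore minimized at $p$ and obeys the same growth bound. ∎

We will also use a standard estimate [3, Lemma 2.2]. If $e$ is uniform on the unit sphere of $\mathbb R^d$, $\|g\|\le1$ and $0<\gamma<1$, then
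$$
\mathbb P(\langle g,e\rangle>\gamma)\le \exp(-d\gamma^2/2).\tag{2.5}
$$

## 3. Dimension-free convergence of the cutting spheres algorithm

For $\theta>\theta_c$, define
$$
\psi(\xi)=2\Big(1-\frac{\theta_c}{\theta}\Big)\xi-(1-\theta_c)\xi^2,\qquad \varepsilon_*=\max_{\xi\ge0}\psi(\xi)=\frac{(1-\theta_c/\theta)^2}{1-\theta_c}.
$$

**Theorem 3.1.** *Under Assumption 2.1, every run of Algorithm 1 has the following properties.*

*(i) $J_\infty\ge v(\theta_c)$.*

*(ii) If $\theta\le\theta_c$, then $(x_k)$ converges strongly to the unique solution of (P).*

*(iii) If $\theta_c<\theta<1$, then $J_\infty\ge(1-\varepsilon_*)J^*$.*

*Proof.* A feasible iterate is a solution, so we may assume that no iterate is feasible. Let $y$ be any weak cluster point of the bounded sequence $(x_k)$. Choose a subsequence that converges weakly to $y$ and along which the set $I$ of violated constraints is constant. Along it,
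$$
\|x_k-y\|^2\to t^2:=J_\infty-\|y\|^2 .
$$

If $i\notin I$, weak lower semicontinuity gives $h_i(y)\le J_\infty$. If $i\in I$, then $\ell_{i,x_j}(x_k)\le J_\infty$ for $j<k$ in the subsequence, so $\ell_{i,x_j}(y)\le J_\infty$. Letting $j\to\infty$ in (2.2) gives $h_i(y)\le J_\infty+Kt^2$. Hence $f_+(y)\le(1+K)t^2$, that is,
$$
\|y\|^2+\theta_cf_+(y)\le J_\infty .\tag{3.1}
$$
This proves (i).

(ii) By (3.1) and (2.4), $y=p$ and $J_\infty=J^*$. So $x_k$ converges weakly to $p$ and $\|x_k\|\to\|p\|$, which gives strong convergence.

(iii) Let $J^*=1$, $c=\theta_c/\theta$ and $\xi=\|y-p\|$. By (3.1) and (2.4),
$$
J_\infty\ge(1-c)\|y\|^2+c\big(1+(1-\theta)\xi^2\big)\ge(1-c)(1-\xi)^2+c\big(1+(1-\theta)\xi^2\big)=1-\psi(\xi).\qquad∎
$$

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\theta\le\theta_c$. Let $\eta=1-\theta/\theta_c$ and $\varepsilon\in(0,1)$. In every run of Algorithm 1, the number of indices $k$ with $J(x_k)\le(1-\varepsilon)J^*$ is at most*
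$$
m\big(2+1000\,T(\eta,\varepsilon)\big).
$$

*Proof.* Let $J^*=1$. By (2.4), each such index $k$ can be given a label $i$ with
$$
\theta\big(\ell_{i,p}(x_k)-\|x_k\|^2\big)\ge\varepsilon+(1-\theta)\|x_k-p\|^2 .\tag{3.2}
$$
Then $f_i(x_k)>0$, so the cut of $f_i$ at $x_k$ is added. Fix $i$ and a set of $r+1$ indices with label $i$. It suffices to show that $r-1\le1000\,T(\eta,\varepsilon)$.

*Step 1: each iterate is far from every average of later ones.* Let $j$ belong to the set, and let $X$ be a random vector with values among the $x_k$ with $k>j$ in the set. Put $y=\mathbb EX$ and $V=\mathbb E\|X-y\|^2$. Since $X$ satisfies the cut at $x_j$, (2.2) gives
$$
\ell_{i,p}(y)\le h_i(y)\le\mathbb E\|X\|^2+K\|x_j-y\|^2 .
$$
Averaging (3.2), we obtain
$$
\theta K\|x_j-y\|^2\ge\varepsilon+(1-\theta)\big(V+\|y-p\|^2\big).
$$
Now $1-\theta=\theta K+\eta$ and $\theta K\le1$. Also $\|y\|^2\le1-V$, so $\|y-p\|\ge1-\sqrt{1-V}\ge V/2$. Therefore
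$$
\|x_j-y\|^2\ge V+g(V),\qquad g(V):=\varepsilon+\eta V+V^2/4 .\tag{3.3}
$$

*Step 2: the variance grows backwards in time.* Mix the law of $X$ with the point mass at $x_j$, giving the latter weight $q$. By (3.3), the new variance is
$$
(1-q)V+q(1-q)\|x_j-y\|^2\ge V+q\,g(V)-q^2\big(V+g(V)\big).
$$
We take $q=g(V)/(2V+2g(V))$. Starting from the point mass at the last iterate of the set and adding the others in reverse order, we obtain variances $0=V_0<\dots<V_r\le1$ with
$$
V_{l+1}\ge V_l+\frac{g(V_l)^2}{4\big(V_l+g(V_l)\big)}.
$$

*Step 3: counting.* Put $\gamma(V)=g(V)/V$. We have $V_1\ge\varepsilon/4$, and $\gamma\le21/4$ on $[\varepsilon/4,1]$. Hence, for $l\ge1$,
$$
V_{l+1}\ge V_l':=V_l\big(1+\gamma(V_l)^2/25\big),\qquad V_l'\le2.11\,V_l .
$$
For $U\in[V_l,V_l']$ we have $\gamma(U)\le(U/V_l)\gamma(V_l)$, so $U\gamma(U)^2\le10\,V_l\gamma(V_l)^2$. The integral of $1/(U\gamma(U)^2)$ over $[V_l,V_l']$ is thus at least $1/250$.

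The substitution $U=2\sqrt\varepsilon\,e^s$ turns $\gamma(U)$ into $\eta+\sqrt\varepsilon\cosh s$. Consequently,
$$
\frac{r-1}{250}\le\int_{\mathbb R}\frac{ds}{(\eta+\sqrt\varepsilon\cosh s)^2}\le\int_{\mathbb R}\frac{ds}{\eta^2+\varepsilon e^{2|s|}/4}=T(\eta,\varepsilon/4)\le4\,T(\eta,\varepsilon).\qquad∎
$$

**Remark 3.3.** The proof uses only that the points lie in the ball $\{J\le(1-\varepsilon)J^*\}$ and satisfy the earlier cuts. It therefore also bounds the number of iterations that the inexact variant [6, Algorithm 3] spends on one such level.

**Remark 3.4.** For any finite $\theta$ and finite $n$, the count in Theorem 3.2 is at most $m(1+2\sqrt{\theta K/\varepsilon})^n$. To see this, let $J^*=1$ and label $k$ by an index $i$ with $\theta f_i(x_k)\ge\varepsilon$. By (2.2), iterates with the same label are $\sqrt{\varepsilon/(\theta K)}$-separated in the unit ball.

## 4. Prescribing the iterates

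Our lower bounds use two constraints. The first determines the solution. The second is inactive at the solution and forces the algorithm to follow a path chosen in advance.

**Definition 4.1.** Let $N\in\mathbb N\cup\{\infty\}$, let $(u_k)_{1\le k\le N}$ be unit vectors, and put $u_0=0$. The sequence is *steerable* if, for $0\le k<N$,
$$
\langle u_k,u_{k+1}\rangle<\inf_{l>k}\langle u_l,u_{k+1}\rangle .\tag{4.1}
$$

**Lemma 4.2.** *Let $h_1=f_1+\|\cdot\|^2$ be convex with Lipschitz gradient. Let $\sigma\in(0,1)$, let $(u_k)$ be steerable, and put $\bar x_k=\sqrt\sigma\,u_k$. Assume that*
$$
\sup_{0\le j<k\le N}\ell_{1,\bar x_j}(\bar x_k)<\sigma .\tag{4.2}
$$
*Then there is a differentiable concave function $f_2$, negative on the unit sphere and with $h_2=f_2+\|\cdot\|^2$ convex and Lipschitz, such that the following holds. When Algorithm 1 is applied to $f_1,f_2$, each iterate $x_k$ with $1\le k\le N$ is the unique solution of its subproblem and satisfies $J(x_k)<\sigma$.*

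*Proof. Step 1: parameters.* Put $R=\sqrt\sigma$. By (4.1), there are $c_k\in(-R,R)$ and $\mu_k>0$ such that
$$
\langle u_{k+1},\bar x_k\rangle\le c_k-2\mu_k,\qquad \langle u_{k+1},\bar x_l\rangle\ge c_k+2\mu_k\quad(l>k).
$$
By (4.2) and uniform continuity, there is $\tau\in(0,(1-\sigma)/2)$ such that $\ell_{1,x}(y)\le\|y\|^2$ whenever $\|x-\bar x_j\|\le\tau$, $\|y-\bar x_k\|\le\tau$ and $j<k$.

Decreasing the $\mu_k$, we may assume $\tau\ge\mu_0\ge\mu_1\ge\cdots$. If $N$ is finite, put $\mu_N=\mu_{N-1}$. Choose $\alpha_k>0$ with
$$
\alpha_k\le R\mu_{k+1}/2,\qquad \alpha_{k+1}\le\alpha_k\mu_k/4 .
$$

*Step 2: the intended cuts and iterates.* For $0\le k<N$, define
$$
A_k(x)=\sigma+\alpha_k\big(c_k-\langle u_{k+1},x\rangle\big).
$$
On the unit ball, $|A_k-\sigma|\le2\alpha_k$. The function $r\mapsto A_k(ru_{k+1})-r^2$ is positive at $0$ and negative at $R$. Let $R_{k+1}\in(0,R)$ be its root, and set $x_{k+1}=R_{k+1}u_{k+1}$ and $x_0=0$. Then
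$$
\sigma-R_{k+1}^2\le2\alpha_k,\qquad \|x_{k+1}-\bar x_{k+1}\|\le2\alpha_k/R\le\mu_{k+1}.
$$
Since $(\mu_k)$ is nonincreasing, it follows that
$$
A_k(x_k)\ge\sigma+\alpha_k\mu_k,\qquad A_k(x_l)\le\sigma-\alpha_k\mu_k\quad(l>k).\tag{4.3}
$$

The difference $A_k(x_k)-A_j(x_k)$ is therefore at least $\alpha_j\mu_j$ if $j<k$, and at least $\alpha_k\mu_k-2\alpha_j\ge\alpha_k\mu_k/2$ if $j>k$. In both cases it is at least $\alpha_{\min(j,k)}^2$. Hence, for all $j,k<N$,
$$
A_k(x_k)\ge A_j(x_k)+\tfrac14\|\alpha_ju_{j+1}-\alpha_ku_{k+1}\|^2 .\tag{4.4}
$$

*Step 3: the constraint.* Let
$$
h_2(x)=\inf_{y\in\mathcal H}\Big(\|x-y\|^2+\sup_j\big(A_j(y)+\alpha_j^2/4\big)\Big).
$$
This is the Moreau envelope of a Lipschitz convex function. So it is convex, Lipschitz and differentiable, and $f_2=h_2-\|\cdot\|^2$ is concave [4, Chapter 12]. On the unit sphere, $h_2\le\sigma+3\alpha_0<1$.

Keeping only the term $j=k$ shows that $h_2\ge A_k$. Taking $y=x_k+\alpha_ku_{k+1}/2$ and using (4.4) shows that $h_2(x_k)\le A_k(x_k)$. Thus $\ell_{2,x_k}=A_k$. Also $f_2(x_k)>0$ by (4.3).

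*Step 4: the run.* Suppose that the algorithm has produced $x_0,\dots,x_k$. It holds the cuts given by $A_0,\dots,A_k$ and some cuts of $f_1$ at these points.

The point $x_{k+1}$ satisfies the cuts of $f_1$ by the choice of $\tau$. It satisfies the cut given by $A_k$ with equality. For $j<k$,
$$
A_j(x_{k+1})\le\sigma-\alpha_j\mu_j\le\sigma-4\alpha_k\le R_{k+1}^2 .
$$
Any other $x$ with $\|x\|\le R_{k+1}$ has $\langle u_{k+1},x\rangle<R_{k+1}$, and hence $A_k(x)>R_{k+1}^2\ge\|x\|^2$. So $x_{k+1}$ is the unique solution of the subproblem. ∎

The next lemma supplies long, almost orthogonal paths.

**Lemma 4.3.** *Let $Y$ be a Hilbert space and $0<\gamma\le1/8$. Suppose that $N\le\dim Y$, or that $\dim Y=d+1\ge2$ and $N\le\lceil\frac12\exp(d\gamma^2/8)\rceil$. Then $Y$ contains unit vectors $(d_k)_{1\le k\le N}$ that satisfy (4.1) for $k\ge1$, and*
$$
-2\gamma\le\langle d_j,d_k\rangle\le\gamma\qquad(j\ne k).
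$$

*Proof.* Let $\gamma_k=\gamma(1+1/k)$. We construct the vectors so that $\langle d_k,d_{k+1}\rangle=-\gamma_k$ and $|\langle d_j,d_k\rangle|\le\gamma$ for $|j-k|\ge2$. This suffices, because $\gamma_k$ is strictly decreasing and larger than $\gamma$.

Given $d_1,\dots,d_k$ with $k<N$, choose a unit vector $e\perp d_k$ with $|\langle e,d_j\rangle|\le\gamma/2$ for all $j<k$. In the first case, $e$ can be taken orthogonal to all the $d_j$. In the second case, it exists by (2.5) and a union bound. Set
$$
d_{k+1}=-\gamma_kd_k+\sqrt{1-\gamma_k^2}\;e .
$$
For $j<k$ we get $|\langle d_j,d_{k+1}\rangle|\le4\gamma^2+\gamma/2\le\gamma$. ∎

## 5. Sharpness of the threshold and of the rate

### 5.1. A family of test problems

Fix $\kappa\ge0$, $\theta\in(0,1]$, $s_*\in(0,1)$ and a unit vector $p$. Write $x=sp+w$ with $w\perp p$, put $b=(1-\theta)/\theta$, and define
$$
h_1(x)=1+2b(1-s)+K\|w\|^2+K\max\{s_*-s,0\}^2,\qquad f_1=h_1-\|\cdot\|^2 .
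$$
The function $h_1$ is convex and satisfies (2.2). Moreover $f_1(p)=0$ and
$$
\|x\|^2+\theta f_1(x)\ge1+(1-\theta)\|x-p\|^2 .
$$

Add any constraint $f_2$ given by Lemma 4.2. Since $f_2(p)<0$, the resulting problem satisfies Assumption 2.1 and $J^*=v(\theta)=1$. At $x=(1-\xi)p$ with $\xi\downarrow0$,
$$
\|x\|^2+\lambda f_+(x)=1-2(1-\lambda/\theta)\xi+O(\xi^2).
$$
So $v(\lambda)<1$ for $\lambda<\theta$, and the exact penalty parameter is $\theta$. The single cut of $f_1$ at $p$ already excludes the open unit ball.

Now let $\sigma=1-\varepsilon$, and consider points $\bar x_k=s_kp+w_k$ with $\|\bar x_k\|^2=\sigma$ and $s_k\ge s_*$ for $k\ge1$. Put $\Gamma_k=\varepsilon+2b(1-s_k)$. Direct computation gives
$$
\begin{aligned}
\ell_{1,0}(\bar x_k)-\sigma&\le\Gamma_k-Ks_*^2,\\
\ell_{1,\bar x_j}(\bar x_k)-\sigma&=\Gamma_k-K\big(\|w_j\|^2-2\langle w_j,w_k\rangle\big)\qquad(j\ge1).
\end{aligned}\tag{5.1}
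$$

### 5.2. Failure above the threshold

For $\theta>\theta_c$, let $\varepsilon_0=\max_{0\le\xi\le1/4}\psi(\xi)$. Then $0<\varepsilon_0\le1/2$, and $\varepsilon_0=\varepsilon_*$ when $\theta\le4/(7+3\kappa)$.

**Theorem 5.1.** *Let $n\ge3$, $\kappa\ge0$, $\theta_c<\theta\le1$ and $0<\varepsilon<\varepsilon_0$. There is a problem with two constraints, satisfying Assumption 2.1 and with exact penalty parameter $\theta$, on which Algorithm 1 gives $J(x_k)<(1-\varepsilon)J^*$*

*(i) for every $k$, if $n=\infty$;*

*(ii) for every $k\le\frac12\exp\big((n-2)(\varepsilon_0-\varepsilon)^2/128\big)$, if $n<\infty$.*

*The subproblems that produce these iterates have unique solutions.*

*Proof.* Take $\xi\in(0,1/4]$ with $\psi(\xi)=\varepsilon_0$. Set
$$
s_*=1-\xi,\qquad t^2=\sigma-s_*^2=2\xi-\xi^2-\varepsilon,\qquad \Gamma=\varepsilon+2b\xi .
$$
Since $(K-b)/(1+K)=1-\theta_c/\theta$, we have
$$
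Kt^2-\Gamma=(1+K)(\varepsilon_0-\varepsilon)>0 .\tag{5.2}
$$
In particular $0<t^2<1/2<s_*^2$.

Apply Lemma 4.3 in $Y=p^\perp$ with $\gamma=(\varepsilon_0-\varepsilon)/4$. Take $N=\infty$ if $n=\infty$, and $N=\lceil\frac12\exp((n-2)\gamma^2/8)\rceil$ otherwise. Put $\bar x_k=s_*p+td_k$. The vectors $\bar x_k/\sqrt\sigma$ inherit (4.1) for $k\ge1$. They satisfy it for $k=0$ because $s_*^2-2\gamma t^2>0$.

For distinct $j,k\ge1$,
$$
\|w_j\|^2-2\langle w_j,w_k\rangle\ge t^2(1-2\gamma)\ge t^2-\gamma .
$$
By (5.2), both right-hand sides of (5.1) are then at most $-(\varepsilon_0-\varepsilon)$. So (4.2) holds, and Lemma 4.2 gives the result. ∎

Together with Theorem 3.1(iii), this identifies the worst limiting error. For $n=\infty$ and $\theta_c<\theta\le4/(7+3\kappa)$, the supremum of $1-J_\infty/J^*$ over problems with parameters $\kappa$ and $\theta$ is exactly $\varepsilon_*$.

Note also that $\theta_c\to0$ as $\kappa\to\infty$. Under weak convexity alone, no positive bound on $\theta$ therefore ensures convergence of Algorithm 1 in infinite dimension.

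### 5.3. Slow convergence at and below the threshold

**Theorem 5.2.** *Let $\kappa\ge0$, $0\le\eta\le1/15$ and $0<\varepsilon\le1/225$. Put $N=\lceil T(\eta,\varepsilon)/300\rceil$ and suppose that $n\ge2N+1$. There is a problem with two constraints, satisfying Assumption 2.1 and with $\theta=(1-\eta)\theta_c$, on which Algorithm 1 gives $J(x_k)<(1-\varepsilon)J^*$ for every $k\le N$. The subproblems that produce these iterates have unique solutions.*

*Proof. Step 1: a chain of simplices.* Take $s_*=1/2$ and $\omega=\max\{\eta,\sqrt\varepsilon\}$. Let $B$ be the largest integer such that
$$
\zeta:=\frac2{5(B-1)}\ge3\omega .
$$
Then $B\ge3$, $\zeta\le1/5$ and $\zeta\le4.5\,\omega$.

Consider the numbers $E_l=\frac\zeta2(1+5\zeta)^{-l}$, $l=0,1,\dots$, for as long as $E_l\ge\varepsilon/\zeta$. For each of them, take a regular simplex with $B$ vertices, centre $0$ and squared circumradius $E_l$. Place these simplices in mutually orthogonal subspaces, and list their vertices $w_1,w_2,\dots$ by increasing $l$. The number of vertices is at least
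$$
\frac{2}{25\zeta^2}\ln\frac{\zeta^2}{2\varepsilon}\ \ge\ \frac{\ln(4.5\,\omega^2/\varepsilon)}{300\,\omega^2}\ \ge\ \frac{T(\eta,\varepsilon)}{300}.
$$
Keep the first $N$ vertices and embed their span in $p^\perp$. For $w_k$ in simplex $l$, set $s_k=S_l:=\sqrt{\sigma-E_l}$ and $\bar x_k=s_kp+w_k$.

Every $E=E_l$ satisfies $\varepsilon\le\zeta E$ and $\varepsilon+E\le\zeta$. In particular $s_k^2\ge4/5$.

*Step 2: the points survive the cuts of $f_1$.* Let $1\le j<k$ and $E=\|w_k\|^2$. If $w_j$ and $w_k$ belong to the same simplex, then $\langle w_j,w_k\rangle=-5\zeta E/2$. Otherwise they are orthogonal and $\|w_j\|^2\ge(1+5\zeta)E$. In both cases,
$$
\|w_j\|^2-2\langle w_j,w_k\rangle\ge(1+5\zeta)E .
$$
We also have $(1+5\zeta)E\le1/5<s_*^2$.

On the other hand, $\theta K\ge1/3$, so $b/K=1+\eta/(\theta K)\le1+\zeta$. Moreover,
$$
2(1-s_k)=(1-s_k^2)+(1-s_k)^2\le(\varepsilon+E)(1+\varepsilon+E)\le(1+\zeta)^2E .
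$$
Hence
$$
\Gamma_k/K\le\big(\zeta+(1+\zeta)^3\big)E<(1+5\zeta)E .
$$
The finitely many right-hand sides of (5.1) are therefore negative, and (4.2) holds.

*Step 3: steerability.* Two distinct points $\bar x_k$ from simplex $l$ have inner product $P_l=S_l^2-5\zeta E_l/2>0$. Points from simplices $l\ne l'$ have inner product $S_lS_{l'}$. Since $S_l^2-S_{l-1}^2=5\zeta E_l$ for $l\ge1$,
$$
S_{l-1}S_l\le\tfrac12(S_{l-1}^2+S_l^2)=P_l .
$$
Also $P_l<S_lS_{l'}$ for $l'>l$. So the vectors $\bar x_k/\sqrt\sigma$ satisfy (4.1) for $k=0$, and satisfy it with "$\le$" for $k\ge1$.

Take $d_1,\dots,d_N$ from Lemma 4.3 in a subspace orthogonal to $p$ and to all the $w_k$. Set
$$
u_k=\sqrt{1-\tau}\;\bar x_k/\sqrt\sigma+\sqrt\tau\,d_k .
$$
For small $\tau>0$ this sequence is steerable, and (4.2) still holds for the points $\sqrt\sigma\,u_k$. Lemma 4.2 gives the result. ∎

Adding constraints $f_i\equiv-1$ extends both theorems to every $m\ge2$.

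## 6. A barrier for every choice of cuts

In this section only Assumption 2.1(i) is in force. Put $h=\max_ih_i$. A *cut* is now any inequality $\ell(y)\le\|y\|^2$, where $\ell\le h$ is continuous and affine. This includes subgradient cuts at arbitrary points and their convex combinations. A family of cuts *excludes* a set if each point of the set violates one of them.

**Theorem 6.1.** *Suppose that Assumption 2.1(i) holds.*

*(i) Let $v(1)<\sigma<J^*$, $\delta=\sigma-v(1)$ and $F=\sup_{J(x)=\sigma}f_+(x)$. If $N$ cuts exclude the sphere $\{J=\sigma\}$, with $N$ finite, then $n<\infty$ and*
$$
N\ge\exp\Big(\frac{n-1}2\Big(\frac{\delta}{\delta+F}\Big)^2\Big).
$$

*(ii) Let $0<\sigma<v(1)$, and let $G$ bound the subgradients of the $h_i$ on the ball $\{J\le\sigma\}$. Then this ball is excluded by at most $1+\sigma G^2/(v(1)-\sigma)^2$ subgradient cuts, which are found by solving convex quadratic programs.*

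*Proof.* (i) Let $0<\delta'<\delta$. By (2.3), there is $y$ with $\max\{\|y\|^2,h(y)\}\le\sigma-\delta'$. Put $t=\sqrt{\sigma-\|y\|^2}$. Let $Y\subset y^\perp$ be a subspace of finite dimension $d$, and let $e$ be uniform on its unit sphere. Then $J(y+te)=\sigma$.

For each cut we can write
$$
\ell(y+te)=\sigma-\alpha+\langle g,e\rangle,\qquad g\in Y,\quad\alpha\ge\delta' .
$$
Since $\ell\le h\le\sigma+F$ on the sphere, $\|g\|\le\alpha+F$. The point $y+te$ violates the cut only if $\langle g,e\rangle>\alpha$. By (2.5), this has probability at most
$$
\exp\Big(-\frac d2\Big(\frac{\delta'}{\delta'+F}\Big)^2\Big).
$$
These probabilities must sum to at least $1$ over the $N$ cuts. If $n=\infty$, then $d$ is arbitrary and we have a contradiction. Otherwise take $d=n-1$ and let $\delta'\uparrow\delta$.

(ii) We use the projection argument of [9, 13]. Start from $y_0=0$. Given $y_k$ with $J(y_k)\le\sigma$, let $\ell_k$ be a subgradient linearization at $y_k$ of a function $h_i$ attaining $h(y_k)$. Stop if the polyhedron
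$$
Q_k=\{y\mid \ell_j(y)\le\sigma,\ 0\le j\le k\}
$$
misses the ball. Otherwise let $y_{k+1}$ be its point of least norm.

By (2.3), $\ell_k(y_k)\ge v(1)$, so $\|y_{k+1}-y_k\|\ge(v(1)-\sigma)/G$. Since the polyhedra decrease,
$$
\|y_{k+1}\|^2\ge\|y_k\|^2+\|y_{k+1}-y_k\|^2 .
$$
The process therefore stops within the stated number of cuts. At that point every $x$ in the ball has $\ell_j(x)>\sigma\ge\|x\|^2$ for some $j$. ∎

**Corollary 6.2.** *Let $n=\infty$. Under Assumption 2.1(i), the supremum of the lower bounds on $J^*$ given by finite families of cuts is $v(1)$. It equals $J^*$ if and only if $\theta\le1$. Under the whole of Assumption 2.1, Algorithm 1 satisfies*
$$
v\Big(\frac1{2+\kappa}\Big)\le J_\infty\le v(1).
$$

*Proof.* Combine Theorem 6.1 with Theorem 3.1(i). ∎

**Remark 6.3.** On each level, the inexact variant already computes the least-norm point of its polyhedron [6, Section 7.2]. The proof of Theorem 6.1(ii) shows that cutting at this point as well excludes any level below $v(1)$, in any dimension.

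## 7. Example: the circular packing problem

The first test problem of [6] packs $\nu$ unit circles, with centres $z_1,\dots,z_\nu\in\mathbb R^2$, into a smallest circle. In the formulation [6, (CPP.2)], the variable is $x=(z,t)\in\mathbb R^{2\nu+1}$ and the constraints are
$$
4-\|z_i-z_j\|^2\le0\quad(i<j),\qquad \max_i(\|z_i\|+1)^2-\|x\|^2/\nu\le0 .
$$
The optimal value is $\nu R_*^2$, where $R_*$ is the optimal radius. For this problem the cost of spherical cuts is more than exponential.

**Proposition 7.1.** *Let $R>1$. Consider cuts given by minorants $-a\|x\|^2+\langle b,x\rangle+c$ of the individual constraint functions, with any $a>0$. Every family of such cuts that excludes the sphere $\{J=\nu R^2\}$ has at least*
$$
\nu!\,\Big(\frac{(R-1)^2}2\Big)^{\nu}
$$
*members.*

*Proof.* Let $Z=\{z\mid \max_i\|z_i\|\le R-1\}$, a set of volume $\pi^\nu(R-1)^{2\nu}$. Each $z\in Z$ lifts to a point $(z,t)$ of the sphere. This point satisfies the last constraint, so it must violate a cut of one of the pair constraints.

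Such a cut removes an open ball contained in $\{\|z_i-z_j\|<2\}$, and this ball has radius at most $\sqrt2$. Its projection onto $\mathbb R^{2\nu}$ has volume at most $(2\pi)^\nu/\nu!$. These projections cover $Z$, which gives the bound. ∎

Comparing areas shows that $R_*>\sqrt\nu$ for $\nu\ge2$. Certifying even this bound takes at least $\nu^{2\nu}e^{-O(\nu)}$ cuts. For sixteen circles, it takes more than $5\cdot10^{23}$.

## 8. Conclusions

For two or more constraints with upper curvature $\kappa$, convergence of the cutting spheres algorithm in Hilbert space is guaranteed exactly up to $\theta=1/(2+\kappa)$. For a fixed number $m\ge2$ of constraints, its dimension-free worst-case complexity at and just below this threshold is of order $T(\eta,\varepsilon)$. Other cut points enlarge the range of $\theta$ by the factor $2+\kappa$, and by Corollary 6.2 no choice of cuts enlarges it further.

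The examples of Section 5 need the auxiliary constraint of Lemma 4.2. The exact threshold of Algorithm 1 for a single smooth constraint remains open, as does the best dependence on $m$ in Theorem 3.2.

## References

[1] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. *Proceedings of SODA*, 2003.

[2] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

[5] E. M. Bednarczuk and G. Bruccola. On global solvability of a class of possibly nonconvex QCQP problems in Hilbert spaces. *Optimization*, 2023.

[6] E. Bednarczuk, G. Bruccola, J.-Ch. Pesquet, and K. Rutkowski. Outer approximation scheme for weakly convex constrained optimization problems. arXiv:2409.14895, 2024.

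[7] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

[8] G. Bruccola. Global solutions for the sensors placement problem via weakly convex optimization. arXiv:2607.15821, 2026.

[9] P. L. Combettes. Strong convergence of block-iterative outer approximation methods for convex optimization. *SIAM Journal on Control and Optimization*, 38, 2000.

[10] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29, 2019.

[11] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

[12] S. Haines, J. Loeppky, P. Tseng, and X. Wang. Convex relaxations of the weighted maxmin dispersion problem. *SIAM Journal on Optimization*, 23, 2013.

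[13] C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

[14] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[15] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

[17] C. H. Teo, S. V. N. Vishwanathan, A. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *Journal of Machine Learning Research*, 11, 2010.
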